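# A Sixth-Power Law for BBR/CUBIC Oscillation in a Fluid Model of Fast Links

Claude

*Autonomous unpublished manuscript*

## Abstract

When BBR and CUBIC share a deep buffer, their sending rates can oscillate. The known worst-case bounds on this oscillation let the flows converge completely between two RTT probes of BBR. These bounds ignore the probing interval $T$, and they admit almost every division of the link as the capacity $C$ grows.

We ask how large the oscillation is when CUBIC moves at its actual speed. We study the fluid model without feedback delay, for one BBRv1 flow and $N$ CUBIC flows with equal RTTs. The buffer holds a fixed multiple, greater than one, of the bandwidth-delay product. For large $C$ and every initial state, the BBR share eventually stays within $O(T^2C^{-1/3})$ of a closed-form value, and within $O(T^6/C)$ if $N=1$. At the deployed probing interval, the oscillation of the shares therefore vanishes as $C$ grows.

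For periodic probing with $T$ between a large constant and a small multiple of $C^{1/3}$, we also construct chaotic oscillations of size $\Omega(\min\{1,T^6/C\})$. In this range, the sixth power is exact for $N=1$. For every fixed $N$, the worst-case deviation in this range vanishes exactly when $T^6/C\to0$.

## 1. Introduction

BBR [1] limits its data in flight by means of a minimum-RTT estimate, which it renews every 10 seconds. Competing CUBIC flows [2] keep data in the buffer during the measurement and inflate the estimate. The resulting feedback makes the sending rates oscillate, as Scholz et al. [3] observed experimentally.

Scherrer, Perrig, and Schmid [4] analyze this feedback in a fluid model. To obtain computable conditions and worst-case bounds, they use an idealized update function, in which the flows reach a short-term equilibrium between consecutive probes. According to this function, high capacity promotes instability.

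However, CUBIC needs time of order $C^{1/3}$ to gain a constant fraction of a link with capacity $C$, while the probing interval does not grow with $C$. The idealization is thus least accurate on fast links. This raises a question: *does BBR/CUBIC oscillation remain relevant to fairness as links become faster?*

We answer this question for the fluid model itself, with a dynamic queue and without assuming convergence between probes. Throughout, one BBR flow meets $N$ CUBIC flows with the same RTT, and the buffer is a fixed multiple, greater than one, of the bandwidth-delay product (BDP). Our contributions are as follows.

**Global fairness bound.** For large $C$, every trajectory approaches a closed-form bandwidth division, up to an error of $O(T^2C^{-1/3})$ (§4). The bound covers every probing schedule with gaps of at most $T$.

**Capacity-independent amplitude.** For $N=1$, the setting of the stability analysis in [4], the CUBIC window eventually varies by only $O(T^6)$ segments, however fast the link is (§4). The error in the shares is then $O(T^6/C)$.

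**Matching lower bound and chaos.** For periodic probing with $T$ between a large constant and a small multiple of $C^{1/3}$, oscillations of order $\min\{T^6,C\}$ segments persist forever. Their cycle lengths can follow any sequence from a range of integers (§5).

## 2. Background

We use the competition model of [4], which combines the BBR model of [5] with the CUBIC model of [6]. The queue evolves as in [5]. Time is measured in seconds and data in segments.

The bottleneck has capacity $C$, buffer size $B$, and queue length $q$. All flows have propagation RTT $\tau^{\mathrm p}$, of which $\tau^{\mathrm p}_\ell\in(0,\tau^{\mathrm p}]$ belongs to the bottleneck link. The current RTT is $\tau=\tau^{\mathrm p}+q/C$, and the full-buffer RTT is $\bar\tau=\tau^{\mathrm p}+B/C$. We assume $\bar\tau>2\tau^{\mathrm p}$, so the buffer exceeds one BDP.

### 2.1. CUBIC

CUBIC flow $j$ has a recorded maximum window $m_j>0$ and a window-growth duration $s_j\ge0$. With $b=0.3$ and $c=0.4$, its window is

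$$w_j=m_j+c\left(s_j-\sqrt[3]{bm_j/c}\right)^3 .$$

We write $w=\sum_jw_j$. Given the loss rate $p$, the state evolves by

$$\dot m_j=(w_j-m_j)\lambda_j,\qquad \dot s_j=1-s_j\lambda_j,\qquad \lambda_j=p\,w_j/\tau. \tag{DE1}$$

### 2.2. BBRv1

The BBR flow has a bandwidth estimate $x\in[\chi,C]$, where $\chi>0$ is a fixed floor, and a minimum-RTT estimate $\tau^{\min}$. It sends at rate $\beta x$ and probes for bandwidth at rate $\alpha x$, where

$$\alpha=\min\{5/4,\ 2\tau^{\min}/\tau\},\qquad \beta=\min\{1,\ 2\tau^{\min}/\tau\}.$$

The bandwidth estimate follows the delivery rate, but does not fall below $\chi$:

$$\dot x=\alpha x\cdot\min\Big\{1,\ \frac{C}{\alpha x+w/\tau}\Big\}-x. \tag{DE2}$$

RTT probing takes place at times $0=t_0<t_1<\dots$, with $t_n\to\infty$ and $t_{n+1}-t_n\le T$, where $T\ge1$. Probing is *periodic* if $t_n=nT$. On $[t_n,t_{n+1})$,

$$\tau^{\min}=\tau^{\mathrm p}+\frac1C\Big[\,4+(1-b)\,w(t_n)-\tau_\ell^{\mathrm p}C\,\Big]_0^{B}, \tag{1}$$

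where the brackets denote projection onto $[0,B]$.

### 2.3. Bottleneck Link

The load is $y=\beta x+w/\tau$. The queue does not fall below zero and otherwise obeys

$$\dot q=(1-p)y-C,\qquad p=\begin{cases}1-C/y&\text{if } q=B\text{ and }y>C,\\0&\text{otherwise.}\end{cases} \tag{DE3}$$

The *BBR share* is $\phi=\beta x/y$. Trajectories exist, are unique, and depend continuously on the initial state (Appendix A).

We fix the *network parameters* $(\tau^{\mathrm p},\tau^{\mathrm p}_\ell,\bar\tau,\chi,N)$ and vary $C$ and $T$. All constants depend only on the network parameters.

## 3. Motivation

### 3.1. Complete Convergence on Fast Links

Consider the idealized update function of [4] for $N=1$. For $\alpha=5/4$, the short-term equilibrium window is $cs^3/b$, where $s$ solves

$$\frac{c^2}{5b\bar\tau}s^7-\frac c5s^3=bC\bar\tau$$

[4, Theorem 1]. This window is $O(C^{3/7})$. For large $C$, Eq. (1) then gives $\alpha=2\tau^{\mathrm p}/\bar\tau<1$. In the next equilibrium, BBR starves and the window exceeds $\bar\tau(C-\chi)$, which restores $\alpha=5/4$.

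The idealized BBR share thus alternates between values that tend to 1 and to 0. The resulting worst-case bounds say nothing in the limit $C\to\infty$.

### 3.2. The Balance Point

At a full buffer and without excess load, BBR neither advances nor retreats if $2\tau^{\min}=\bar\tau$. By Eq. (1), this happens at the following window and share:

$$w^*=\frac{C\,(\bar\tau/2-\tau^{\mathrm p}+\tau_\ell^{\mathrm p})-4}{1-b},\qquad \phi^*=1-\frac{w^*}{C\bar\tau}. \tag{2}$$

The default network of [4] has $\tau^{\mathrm p}=40$ ms, $\tau^{\mathrm p}_\ell=10$ ms, and $\bar\tau=100$ ms. There, $\phi^*\to5/7$.

### 3.3. The Relevance of CUBIC's Speed

The following heuristic explains our exponent. Suppose the window oscillates around $w^*$ with an amplitude of $A$ segments. CUBIC then crosses $w^*$ at a speed of order $A^{2/3}$. BBR notices the crossing up to $T$ seconds later, when the overshoot is of order $A^{2/3}T$.

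For the next $T$ seconds, BBR displaces CUBIC at a rate proportional to this overshoot. The next amplitude is therefore of order $A^{2/3}T^2$. It equals $A$ when $A$ is of order $T^6$, whatever the capacity. The next two sections make this scaling rigorous.

## 4. Fairness on Fast Links

**Theorem 1 (Global Fairness Bound).** *There are constants $M$ and $C_0$ with the following property. Let $C\ge C_0$ and $T\ge1$. For every probing schedule with gaps of at most $T$ and every initial state,*

$$\limsup_{t\to\infty}\left(|\phi(t)-\phi^*|+\frac{|w(t)-w^*|}{C}\right)\le\begin{cases}M\,T^2C^{-1/3}&\text{for any } N,\\[2pt] M\,T^6/C&\text{for } N=1.\end{cases}$$

*Proof sketch.* The full proof is in Appendix B. Measure windows in units of $C\bar\tau$. Let $\varepsilon$ bound the growth speed of the window, and let $\omega$ be its eventual deviation from the balance point. Let $\Delta$ be the eventual shortfall of the BBR estimate and of the queue. We establish four estimates:

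1. The window overshoots by at most $\xi=O(\sqrt{\varepsilon\Delta}+\varepsilon T)$.
2. The subsequent displacement gives $\omega=O(T\xi)$.
3. BBR and the queue follow the window, so $\Delta=O(\omega+\varepsilon)$.
4. For $N=1$, a narrow window range keeps CUBIC near its plateau, so $\varepsilon=O(\omega^{2/3}C^{-1/3}+1/C)$.

The first three give $\omega=O(T^2\varepsilon)$, and $\varepsilon=O(C^{-1/3})$ always holds eventually. The fourth improves the result to $\omega=O(T^6/C)$. Both loops close because they are sublinear, so no condition on the feedback gain is needed. ∎

For $T=10$ and $N=1$, the window eventually stays within a bounded number of segments of $w^*$. The long-term equilibrium of [4] is itself a trajectory, so it lies in the same band. On fast links, this equilibrium therefore predicts the shares at all late times, whether or not trajectories converge to it.

The limit need not be fair. Since $\phi^*$ does not depend on $N$, the single BBR flow in the default network obtains a share tending to $5/7$ against any fixed number of CUBIC flows.

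## 5. Persistent Oscillation

### 5.1. Constructing Oscillation Patterns

**Theorem 2 (Oscillation with Prescribed Cycle Lengths).** *There are constants $\kappa\in(0,1)$ and $C_0$ with the following property. Let $C\ge C_0$, let probing be periodic, and let $A$ satisfy*

$$T^3/\kappa^3\ \le\ A\ \le\ \kappa^3\min\{T^6,\,C\}. \tag{3}$$

*Put $t_A=(A/(Nc))^{1/3}$. The set $\mathcal N$ of integers in $[1.7\,t_A/T,\ 2\,t_A/T]$ has at least two elements. For every sequence $n_1,n_2,\dots$ in $\mathcal N$, some trajectory consists of consecutive cycles, where cycle $i$ lasts $n_i+1$ probing intervals and behaves as follows:*

1. *In its first $n_i$ intervals, $\tau^{\min}<\bar\tau/2$ and no loss occurs.*
2. *In its last interval, $\tau^{\min}>\bar\tau/2$, the window $w$ falls by at least $A$, and $\phi$ varies by at least $A/(2C\bar\tau)$.*

*Moreover, the map that advances the state by one probing interval has positive topological entropy on a compact forward-invariant set.*

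*Proof sketch.* The full proof is in Appendix C. Take a path of states whose windows range from $w^*-8A$ to $w^*-A$. Along the path, the time that CUBIC needs to return to $w^*$ varies by several probing intervals.

We can therefore select both the probe that first detects an overshoot and the size of that overshoot. Since $A\le\kappa^3T^6$, the resulting displacements again cover the range from $A$ to $8A$. A drift estimate keeps the recorded maximum window in a fixed range, so the selection can be repeated indefinitely. ∎

In contrast, the idealized update function of [4] is monotone, so its periodic orbits have period one or two.

### 5.2. The Sixth-Power Law

Under periodic probing, let $\mathcal E(C,T)$ be the supremum of $\limsup_{t\to\infty}|\phi(t)-\phi^*|$ over all initial states.

**Corollary 3 (Worst-Case Deviation).** *Let $C\ge C_0$ and $\kappa^{-2}\le T\le\kappa^2C^{1/3}$. For $N=1$,*

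$$\mathcal E(C,T)=\Theta\big(\min\{1,\ T^6/C\}\big).$$

*For every fixed $N$ and every sequence of pairs $(C,T)$ in this range, $\mathcal E(C,T)\to0$ if and only if $T^6/C\to0$.*

*Proof.* The choice $A=\kappa^3\min\{T^6,C\}$ satisfies (3), so Theorem 2 gives $\mathcal E\ge A/(4C\bar\tau)$. The upper bounds follow from Theorem 1 and $\mathcal E\le1$. ∎

Oscillations over a constant fraction of the link thus appear at $T$ of order $C^{1/6}$. This is far below CUBIC's own recovery time, which is of order $C^{1/3}$.

## 6. Related Work

**Most relevant related work.** The model and the oscillation mechanism are due to Scherrer, Perrig, and Schmid [4]. They prove local stability of the short-term equilibria, give a slope condition for long-term instability, and derive worst-case and approximate fairness bounds. They name global analysis as future work. To our knowledge, no earlier result shows that the oscillation of the shares vanishes with capacity, or determines its order in $T$.

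**Congestion-control models.** Vardoyan et al. [6] prove local stability for CUBIC alone, and Scherrer et al. [5] analyze the stability of BBR alone. Ware et al. [7] and Mishra et al. [8] compute BBR's share from steady-state balance arguments, and Eq. (2) is a formula of this kind. Ware et al. also found that the share does not depend on the number of loss-based flows. These two models assume a steady state, whereas Theorem 1 proves that the dynamics approach one on fast links. Sarpkaya et al. [9] test the models of [5] and [7] at up to 100 Mbps and leave higher capacities open.

**Proof techniques.** Combining asymptotic bounds around a feedback loop is the idea of nonlinear small-gain theory [10]. The selection argument in Theorem 2 is the path-stretching method for topological horseshoes [11, 12].

## 7. Conclusion

In the fluid model with one BBR flow and one CUBIC flow, the probing interval limits the size of the oscillation in segments, independently of the capacity. With any fixed number of CUBIC flows, the shares on fast links approach a closed-form division, which can itself be unfair.

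We have not computed the constants, so we make no claim about a specific link speed. Theorem 1 covers $T=10$, but Theorem 2 needs a sufficiently large $T$ and does not establish chaos at that value. The model also averages out the CUBIC sawtooth, treats RTT probing as instantaneous, and omits feedback delay. These effects can add fluctuations in real networks. Several BBR flows, unequal RTTs, and the exact order for $N>1$ remain open.

## Appendix A. Preliminaries

### A.1. Normalization

Put $L=C\bar\tau$, $\rho=\tau^{\mathrm p}/\bar\tau<1/2$, and $k=2(1-b)=7/5$. Define

$$u=\frac xC,\quad v=\frac wL,\quad v^*=\frac{w^*}L,\quad r=\frac\tau{\bar\tau}\in[\rho,1],\quad a=\frac{2\tau^{\min}}{\bar\tau},\quad Y=\frac yC,\quad \ell=pY.$$

We take $C$ large enough that $\chi/C<\rho/40$ and that $v^*$ is bounded away from 0. By (2), $v^*\le1/k=5/7$.

We have $\alpha=\min\{5/4,a/r\}$, $\beta=\min\{1,a/r\}$, and

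$$a=\big[1+k(v(t_n)-v^*)\big]_{2\rho}^{2},\qquad Y=\beta u+\frac vr,\qquad \bar\tau\dot r=Y-1-\ell, \tag{A.1}$$

except that $r$ stays at $\rho$ while $Y<1$. *Loss* means $\ell>0$, that is, $r=1$ and $Y>1$.

With $h=\alpha u+v/r$, Eq. (DE2) gives

$$\frac{\dot u}u\ \ge\ \frac{\min\{\alpha-1,\ \alpha-h\}}{\max\{1,h\}}\ \ge\ -1. \tag{A.2}$$

The expression $\alpha/(\alpha u+v/r)$ increases in $\alpha$. Hence, whenever $u>\chi/C$,

$$\frac{\dot u}u\le\frac{\alpha'}{\alpha'u+v/r}-1\qquad\text{for every }\alpha'\ge\alpha. \tag{A.3}$$

We call $F=u+v-1$ the *excess*, and write $f_+=\max\{f,0\}$. The letter $M$ denotes positive constants that may change from line to line. They depend only on the network parameters.

Differential inequalities hold almost everywhere. We use two facts about absolutely continuous functions. First, two such functions have equal derivatives almost everywhere on the set where they agree. Second, if $\dot f\le-\gamma<0$ on $\{f>f_0\}$, then $f\le f_0$ is reached in finite time and persists.

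### A.2. Well-Posedness

Fix $C$ and one probing interval. Let $X=(m_j,s_j)_j$, $\sigma=(u,r,X)$, and $\Lambda=\int\ell\,dt$. Since $\lambda_j=\ell w_j/(\tau\max\{1,Y\})$, we have $dX=f\,dt+G(\sigma,a)\,d\Lambda$, with $f$ constant and $G$ locally Lipschitz.

Given a Lipschitz path $\sigma$, form a new path as follows. Integrate the unconstrained equations for $u$ and $r$ and reflect them at their barriers. Obtain $\Lambda$ from the reflection at $r=1$, and then integrate the equation for $X$.

On a short interval of length $D$, the variable $r$ meets at most one barrier. The one-sided regulator $\psi\mapsto\sup_{t'\le t}(\psi(t')-1)_+$ is 1-Lipschitz in the supremum norm and does not increase speeds. Hence the operation preserves a suitable speed bound. For two inputs,

$$\int G_1\,d\Lambda_1-\int G_2\,d\Lambda_2=\int(G_1-G_2)\,d\Lambda_1+G_2(\Lambda_1-\Lambda_2)-\int(\Lambda_1-\Lambda_2)\,dG_2 .$$

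The outputs therefore differ by $O(D)\,\|\sigma_1-\sigma_2\|_\infty$, plus a multiple of the differences in $a$ and in the initial states. For small $D$, the contraction principle gives existence, uniqueness, and continuous dependence.

The state space is invariant because $\dot m_j\ge-bm_j\lambda_j$, $\dot s_j=1$ at $s_j=0$, and $\dot u\le1-u$. Inequality (B.2) below excludes blow-up. Finally, the update (1) is continuous in the state.

## Appendix B. Proof of Theorem 1: Global Fairness Bound

### B.1. CUBIC Grows Slowly and Tolerates Little Loss

**Lemma 1.**

(a) *$\dot w_j\le3c^{1/3}|w_j-m_j|^{2/3}$, with equality in the absence of loss. In particular, $v$ decreases only under loss.*

(b) *There is a constant $M_0\ge1$ such that every trajectory eventually has $v\le M_0$. Moreover, $\int_0^\infty\lambda_j\,dt=\infty$.*

(c) *On an interval of length $D$ with $v\le M_0$, we have $\dot v\le MC^{-1/3}$ and $\int v^2\ell\,dt\le M(1+D)/C$.*

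*Proof.* Put $K_j=(bm_j/c)^{1/3}$ and $d_j=s_j-K_j$, so that $w_j=m_j+cd_j^3$. Differentiation gives

$$\dot d_j=1-\lambda_j\Big(s_j+\frac{K_j(w_j-m_j)}{3m_j}\Big),\qquad \dot w_j=3cd_j^2\Big(1-\frac{\lambda_j}3\Big(2s_j+\frac{K_jw_j}{m_j}\Big)\Big). \tag{B.1}$$

This proves (a).

Let $P_j=m_j+cs_j^3$. Then $w_j\le P_j\le8w_j$. For the second inequality, $s_j\ge2K_j$ gives $w_j\ge m_j+cs_j^3/8$. Otherwise $P_j\le3.4\,m_j$ and $w_j\ge0.7\,m_j$.

Since $(s_j-K_j)^3\le s_j^3-K_j^3/4$,

$$\dot P_j=3cs_j^2+c\lambda_j(d_j^3-3s_j^3)\le3c^{1/3}P_j^{2/3}-\tfrac b4\lambda_jP_j. \tag{B.2}$$

Set $\Pi=\sum_jP_j/L\in[v,8v]$. Using $\sum_jw_j^2\ge w^2/N$, we obtain

$$\dot\Pi\le MC^{-1/3}\Pi^{2/3}-\frac{b}{4N}\,Cpv^2. \tag{B.3}$$

Consider $f=\Pi^{1/3}+\bar\tau(1-r)$. If $f>16^{1/3}+\bar\tau$, then $v\ge2$ and $Y\ge2$. For $r<1$, this gives $\dot f\le MC^{-1/3}-1$. For $r=1$, it gives $p\ge1/2$ and $\dot f\le MC^{-1/3}-C/M$. For large $C$, the function $f$ is thus eventually bounded by a constant, and so is $v$.

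In particular, $s_j$ is bounded along each trajectory. The equation $\dot s_j=1-s_j\lambda_j$ then forces $\int\lambda_j=\infty$. This proves (b).

For (c), combine (a) with $|w_j-m_j|\le P_j\le8M_0L$. Then integrate (B.3), noting that $\ell\le Mp$. ∎

### B.2. How Far BBR Can Displace CUBIC

**Lemma 2.** *Let $\theta=\rho/(\rho+2)$. Suppose that $v\le4/5$ and $a\le1+\eta$ on an interval starting at $t_-$, where $\eta\ge0$. Then, on this interval:*

(a) *Loss implies $1-a<5F$.*

(b) *$v(t)\ge v(t_-)-F_+(t_-)-\eta\,(t-t_-)$.*

(c) *If $\dot v\le\varepsilon$ with $\varepsilon\ge0$, then $\dot F\le-\theta F+\eta+\varepsilon$ on $\{F\ge0\}$. Consequently,*

$$F_+(t)\le F_+(t_-)e^{-\theta(t-t_-)}+(\eta+\varepsilon)/\theta .$$

*Proof.* If $F\ge0$, then $u\ge1/5$. Under loss, $\min\{1,a\}u+v>1$, so $F>(1-a)_+u$. This proves (a).

On $\{F\ge0\}$, apply (A.3) with $\alpha'=a/r$. Since $a\ge2\rho$,

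$$\dot u\le\frac{au}{au+v}\Big(-F+v\Big(1-\frac1a\Big)\Big)\le-\theta F+\eta .$$

This proves (c).

For (b), let $Z=\min\{v,1-u\}=v-F_+$. On $\{F<0\}$ there is no loss, so $\dot Z=\dot v\ge0$. On $\{F\ge0\}$, we have $\dot Z=-\dot u\ge-\eta$. Integrate and use $v\ge Z$. ∎

### B.3. How Far BBR Must Displace CUBIC

**Lemma 3.** *Let $I=[t_-,t_-+D]$ and $0\le\eta\le1/4$. Suppose that $v\le M_0$, $a/r\ge1+\eta$, and $\max\{v,1-u\}\ge v^*/2$ on $I$. Put $R=\max_I(1-r)$.*

(a) *Once $Y\ge1$, this inequality persists on $I$. Moreover,*

$$J:=\int_I(Y-1)_+\,dt\le\bar\tau R+M(1+D)/C.$$

(b) *For $t\in I$, we have $\log u(t)-\log u(t_-)\ge\eta\,(t-t_-)/M-2J$.*

(c) *If also $D\ge1$ and $v\ge v_0$ on $I$, then*

$$\eta D\le\frac M{u(t_-)}\Big(\big(1-v_0-u(t_-)\big)_++R+\frac DC\Big).$$

*Proof.* Here $\beta=1$, so $Y=u+v/r$ is absolutely continuous, even across probing times. Since $\alpha-h=(\alpha-1)(1-u)-(Y-1)$, the numerator in (A.2) is at least

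$$\eta(1-u)-(Y-1)_+ . \tag{B.4}$$

On $\{Y<1\}$, we thus have $\dot u\ge0$, $\dot v\ge0$, and $\dot r\le0$, so $\dot Y\ge0$. Hence $Y$ cannot return below 1.

Integrating (A.1) over the subinterval where $Y\ge1$ gives $J\le\bar\tau R+\int_I\ell$. Under loss, $v>1-u$ and therefore $v\ge v^*/2$. Lemma 1(c) now proves (a).

Since $Y\ge u+v$, we have $1-u\ge v^*/2-(Y-1)_+$. Insert this into (B.4) and use $h\le M$. The result is $\dot u/u\ge\eta/M-2(Y-1)_+$, which proves (b).

For (c), some $t$ in the second half of $I$ has $(Y(t)-1)_+\le2J/D\le2J$. At that time, $u(t)\le1-v_0+2J$. Combine (a) and (b) with $\log(u(t)/u(t_-))\le(u(t)-u(t_-))/u(t_-)$. ∎

### B.4. BBR Does Not Starve

**Lemma 4.** *There is a constant $u_0>0$ with the following property. If eventually $\dot v\le\varepsilon$, where $0\le\varepsilon T\le\rho/20$, then eventually $u\ge u_0$.*

*Proof.* Put $u_1=\rho/40$. Consider a late interval that starts at $t_-$ and on which $u\le u_1$.

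Let $f=r-\max\{v,\rho\}\le1$. If $f>2u_1$, then $1-Y\ge r-v-u>u_1$. There is then no loss, $v$ does not decrease, and $\dot f\le-u_1/\bar\tau$. After time $\bar\tau/u_1$, we therefore have $\max\{v,\rho\}\ge r-\rho/20$.

From then on, (A.1) and $kv^*\le1$ give

$$a\ge\min\big\{2,\ k(\max\{v,\rho\}-\varepsilon T)\big\}\ge0.9\,kr>\tfrac54r .$$

Lemma 3(a,b) applies with $\eta=1/4$. Before that time, $\dot u/u\ge-1$. For large $C$, we obtain on the whole interval

$$\log u(t)\ge\log u(t_-)-M+(t-t_-)/M .$$

Thus $u$ reaches $u_1$ at some late time. Every subsequent excursion below $u_1$ starts at $u_1$ and stays above $u_0=u_1e^{-M}$. ∎

### B.5. BBR and the Queue Follow the Window

**Lemma 5.** *There is a constant $\omega_0>0$ such that, for each $\omega\in(0,\omega_0]$, some set $S_\omega$ of triples $(u,v,r)$ with $|v-v^*|\le\omega$ has the following properties.*

(a) *While $|v-v^*|\le\omega$, $|a-1|\le2\omega$, and $\dot v\le\omega$, a trajectory cannot leave $S_\omega$. If these conditions hold from some time on, the trajectory enters $S_\omega$.*

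(b) *On $S_\omega$, we have $|u+v^*-1|+(1-r)\le M\omega$.*

(c) *$S_\omega$ contains $(1-v,v,1)$ whenever $|v-v^*|\le\omega$.*

*Proof.* We define $S_\omega$ by four further inequalities. Given the preceding ones, each is reached in finite time and then persists. We take $\omega_0$ small throughout.

*First inequality: $F\le4\omega/\theta$.* Where it fails, Lemma 2(c) gives $\dot F\le-\omega$. Once it holds, $1-u=v-F\ge v^*/2$ and $v/(1-u)\le1+M\omega$.

*Second inequality: $Q\le Q_0$,* where

$$Q=\frac{v}{r(1-u)},\qquad Q_0=\frac54-\min\Big\{\frac18,\frac{v^*}{32\bar\tau}\Big\}.$$

Where it fails, $r\le(1+M\omega)/Q_0<1-2\omega\le a$. Hence $\beta=1$, $\ell=0$, and

$$\bar\tau\dot r=(Q-1)(1-u)\ge v^*/16.$$

By (A.3) with $\alpha'=5/4$, we have $\dot u\le(1-u)(5/4-Q_0)$. This also holds at the floor, where $\dot u=0$. Therefore

$$\frac{d}{dt}\log Q=\frac{\dot v}v-\frac{\dot r}r+\frac{\dot u}{1-u}\le\frac{2\omega}{v^*}-\frac{v^*}{32\bar\tau}<0 .$$

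*Third inequality: $V\ge\log(1-v^*-16\omega)$,* where

$$V=\log u+\bar\tau\min\{1-r,\,4\omega\}.$$

Where it fails, $u<1-v^*-16\omega$. We claim that $\alpha-h\ge\omega$ there. If $\alpha=5/4$, then $\alpha-h=(5/4-Q)(1-u)\ge(5/4-Q_0)v^*$. If $\alpha=a/r$, then $\alpha-h=(a(1-u)-v)/r\ge13\omega$. Now distinguish two cases.

- If $1-r\ge4\omega$, then $\alpha-1\ge2\omega$. By (A.2), $\dot V=\dot u/u\ge\omega/M$.
- If $1-r<4\omega$, then $\dot u/u\ge-2\omega$ by (A.2). Also $Y\le u+v+4\omega\le1-11\omega$ and $r>\rho$. Hence $\dot V\ge9\omega$.

Once the third inequality holds, $u\ge(1-v^*-16\omega)e^{-4\bar\tau\omega}\ge1-v^*-M\omega$.

*Fourth inequality: $1-r\le M'\omega$,* for a sufficiently large constant $M'\ge2$. Where it fails, $\beta=1$ and $\ell=0$, so

$$\bar\tau\dot r\ge F+v(1-r)\ge-M\omega+M'\omega v^*/2\ge\omega .$$

This proves (a). Properties (b) and (c) follow directly from the four inequalities. ∎

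### B.6. Combination of the Estimates

**Lemma 6.** *There is a constant $\delta>0$ with the following property. If eventually $\dot v\le\varepsilon$, where $1/C\le\varepsilon\le\delta/T^2$, then*

$$\limsup_{t\to\infty}\big(|v-v^*|+|\phi-\phi^*|\big)\le MT^2\varepsilon .$$

*Proof.* By Lemmas 1 and 4, eventually $v\le M_0$ and $u\ge u_0$. Define

$$\omega=\limsup|v-v^*|,\qquad\Delta=\limsup\big((1-v^*-u)_++1-r\big)\le2,$$

and put $\xi=M_1(\sqrt{\varepsilon\Delta}+\varepsilon T)$. We first fix a large constant $M_1\ge2$ and then take $\delta$ small. In particular, $\xi\le1/25$.

*Overshoot.* Suppose that $v(t)\ge v^*+2\xi$ at arbitrarily late times $t$. Put $D=\xi/(2\varepsilon)\ge T$. Then $v\ge v^*+\xi$ on $[t-2D,t]$, and hence $a\ge1+\xi$ on $[t-D,t]$.

Apply Lemma 3(c) to the latter interval, with $\eta=\xi$ and $v_0=v^*$, and let $t\to\infty$. This gives

$$\xi\le M\Big(\frac\Delta D+\frac1C\Big)\le M\Big(\frac{2\varepsilon\Delta}\xi+\varepsilon\Big)\le M\Big(\frac2{M_1^2}+\frac1{M_1}\Big)\xi .$$

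Here $M$ does not depend on $M_1$, so a large $M_1$ yields a contradiction. Thus eventually $v<v^*+2\xi\le4/5$ and $a\le1+3\xi$.

*Undershoot.* By Lemma 2(c), eventually $F\le M\xi$. Consider a late probing interval $[t_n,t_{n+1})$ that contains loss. Lemma 2(a) gives $1-a\le M\xi<1-2\rho$. The lower projection in (A.1) is therefore inactive, and $v(t_n)\ge v^*-M\xi$. By Lemma 2(b), $v\ge v^*-MT\xi$ throughout the interval.

Such intervals recur forever by Lemma 1(b), and $v$ does not decrease between them. Together with the overshoot bound, this shows

$$\omega\le MT\xi\le M\big(T\sqrt{\varepsilon\Delta}+T^2\varepsilon\big). \tag{B.5}$$

*Closing the loop.* Since $\Delta\le2$, Eq. (B.5) gives $\omega+\varepsilon\le M\sqrt\delta\le\omega_0$. Also $|a-1|\le k|v(t_n)-v^*|$. Lemma 5 thus applies with parameter $\omega+\varepsilon$ and yields $\Delta\le M(\omega+\varepsilon)$. Inserting this into (B.5),

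$$\omega+\varepsilon\le M\Big(\sqrt{T^2\varepsilon\,(\omega+\varepsilon)}+T^2\varepsilon\Big).$$

Hence $\omega+\varepsilon\le MT^2\varepsilon$. Finally, Lemma 5(b) transfers this bound to $\phi=\beta u/(\beta u+v/r)$. ∎

*Proof of Theorem 1.* By Lemma 1, eventually $\dot v\le\varepsilon_0:=MC^{-1/3}$, and we may assume $\varepsilon_0\ge1/C$.

If $T^2\varepsilon_0>\delta$, then $T^2C^{-1/3}$ and $T^6/C$ are bounded below by constants. Both claims then follow from $v\le M_0$ and $\phi\in[0,1]$. Otherwise, Lemma 6 with $\varepsilon=\varepsilon_0$ proves the first claim.

It remains to treat $N=1$ with $T^2\varepsilon_0\le\delta$. Let $\omega=\limsup|v-v^*|$. Since $\dot m_1=\lambda_1(w-m_1)$ and $\int\lambda_1=\infty$, all limit points of $m_1$ lie between $\liminf w$ and $\limsup w$. Hence $\limsup|w-m_1|\le2\omega L$. By Lemma 1(a), Lemma 6 applies again with

$$\varepsilon=\min\big\{\varepsilon_0,\ M\omega^{2/3}C^{-1/3}+1/C\big\}.$$

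It gives $\omega\le MT^2(\omega^{2/3}C^{-1/3}+1/C)$, and thus $\omega\le MT^6/C$. Consequently $T^2\varepsilon\le MT^6/C$, which also bounds the share. ∎

## Appendix C. Proof of Theorem 2: Oscillation with Prescribed Cycle Lengths

### C.1. Ready States

We start all CUBIC flows in the same state. By uniqueness, they remain identical. In this appendix, we write $c$ for $Nc$, put $m=Nm_1$, and drop the flow index. Then

$$w=m+cd^3,\qquad d=s-K,\qquad K=(bm/c)^{1/3},\qquad \dot m=\lambda(w-m).$$

Eq. (B.1) and Lemma 1(a) hold for these aggregates.

Define

$$z=w-w^*,\qquad\mu=w^*-m,\qquad\omega=A/L,\qquad\varepsilon=A^{2/3}/L .$$

Condition (3) implies

$$\varepsilon T\le\kappa\omega,\qquad\omega/T\le\kappa\,\varepsilon T,\qquad1/T\le\kappa^2,\qquad\omega\le\kappa^3/\bar\tau . \tag{C.1}$$

We will fix a large constant $H\ge3$ and then take $\kappa$ small. The constants $M$ depend on neither. Since $t_A/T\ge c^{-1/3}/\kappa$, the set $\mathcal N$ contains two consecutive integers.

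A state at a probing time is *ready* if

$$-8A\le z\le-A,\qquad A/4\le\mu\le5A,\qquad F\le\varepsilon T,\qquad(u,v,r)\in S_{9\omega}.$$

A *spanning path* is a continuous path of ready states with $z=-8A$ at one end and $z=-A$ at the other. By Lemma 5(c), one such path is given by $\mu=A$, $r=1$, and $u=1-v$.

### C.2. One Cycle

**Lemma 7.** *Let $n\in\mathcal N$. Every spanning path has a closed subpath whose image after $n+1$ probing intervals is a spanning path. Every trajectory from this subpath performs a cycle as described in Theorem 2, with $|z|\le9A$ and $|\mu|\le9A$ throughout.*

*Proof.* Let the cycle start at time 0.

**Step 1: Selecting the overshoot.** Without loss, $z$ would follow the increasing curve $\hat z(t)=-\mu(0)+c\,(d(0)+t)^3$. With real cube roots, this curve vanishes at

$$t^*=c^{-1/3}\Big(\mu(0)^{1/3}+\big(|z(0)|-\mu(0)\big)^{1/3}\Big).$$

Wherever $\hat z\ge-A/8$, its slope is at least $3c^{1/3}(A/8)^{2/3}\ge A^{2/3}/2$.

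At the end of the path with $z(0)=-8A$, subadditivity of the cube root gives $t^*\ge2t_A\ge nT$. Hence $\hat z(nT)\le0$ there.

At the other end, $t^*\le2^{2/3}t_A<1.6\,t_A$. Hence $\hat z(nT)\ge A^{2/3}t_A/20\ge HA/T$ there.

We restrict the path to a closed subpath on which the *overshoot* $\zeta:=\hat z(nT)$ runs from 0 to $HA/T$ and stays between these values. By (C.1), both $HA/T\le A^{2/3}T/4$ and $A^{2/3}T/4\le A/8$. The slope bound therefore gives

$$\hat z(jT)\le-A^{2/3}T/4\qquad\text{for }0\le j\le n-1. \tag{C.2}$$

**Step 2: No loss occurs before $nT$.** As long as no loss has occurred, $z=\hat z$ and $\dot v\le M\varepsilon$. Moreover, $1-a\ge k\omega$ on $[0,T)$, and $1-a\ge k\varepsilon T/4$ on $[T,nT)$ by (C.2). Lemma 2(c) with $\eta=0$ gives

$$F(t)\le\varepsilon Te^{-\theta t}+M\varepsilon .$$

For $t<T$, this bound is at most $M\kappa\omega$. For $t\ge T$, it is at most $M\varepsilon\le M\kappa^2\varepsilon T$. In both cases, $5F<1-a$.

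This strict inequality persists for a short time, since $F$ is continuous and $a$ is right-continuous. By Lemma 2(a), loss cannot begin before $nT$.

Thus $z(nT)=\zeta$, $\mu(nT)=\mu(0)$, and $F(nT)\le M\varepsilon$. By Lemma 5(a), the trajectory is still in $S_{9\omega}$.

**Step 3: The displacement.** Let $I$ be the probing interval starting at $nT$, and let $z'=z((n+1)T)$. On $I$, we have $a=1+\eta$ with $\eta=k\zeta/L\le kH\omega/T$.

As long as $z\le A$, Lemma 2(b) gives

$$z\ge-MA^{2/3}-k\zeta T\ge-2HA. \tag{C.3}$$

Since $m$ moves towards $w$, also $-\mu\in[-2HA,A]$. Lemma 1(a) then yields $\dot z\le M(HA)^{2/3}$. Across any subinterval, $z$ therefore rises by at most $MH^{2/3}\kappa A\le A/100$.

Because $\zeta\le A/100$, the condition $z\le A$ never fails on $I$. Moreover, $z\ge z'-A/100$ on $I$. Lemma 2(c) and (C.1) give

$$F\le M\big(H\omega/T+H^{2/3}\varepsilon\big)\le\varepsilon T\qquad\text{on }I. \tag{C.4}$$

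If $z'\ge-8A$, then $|z|\le9A$ and $|\mu|\le9A$ on $I$. In that case, the trajectory stays in $S_{9\omega}$ by Lemma 5(a). We now examine the two ends of the subpath.

- For $\zeta=0$, Eq. (C.3) gives $z'\ge-MA^{2/3}>-A$.
- For $\zeta=HA/T$, suppose that $z'\ge-8A$. Apply Lemma 3(c) with $v_0=v^*-9\omega$, and use Lemma 5(b). Since $T\le A$, this gives $kH\omega=\eta T\le M(\omega+T/C)\le M\omega$. We fix $H$ so large that this is impossible. Hence $z'<-8A$.

By continuity, there is a further closed subpath on which $z'$ runs from $-A$ to $-8A$ and stays between these values. On it, $\zeta>0$. The final states satisfy all conditions for readiness, except possibly the one on $\mu$.

**Step 4: The recorded maximum stays in range.** Let $K^*=(bw^*/c)^{1/3}$, which is of order $C^{1/3}$. On $I$, we have $|w-m|\le MA$ and $|d|\le MA^{1/3}\le M\kappa K^*$. By (B.1),

$$\dot d=1-\lambda U,\qquad U=K+d+\frac{K(w-m)}{3m}=K^*\big(1+O(\kappa)\big).$$

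Let $d_-,\mu_-$ and $d_+,\mu_+$ be the values at the start and at the end of $I$. Then

$$\int_I\lambda U\,dt=T+d_--d_+=O(A^{1/3}).$$

Using $\dot\mu=-cd^3\lambda$ and $T\le\kappa A^{1/3}$, we obtain

$$K^*(\mu_+-\mu_-)=-\int_Icd^3(1-\dot d)\,dt+O(\kappa A^{4/3})=\frac c4\big(d_+^4-d_-^4\big)+O(\kappa A^{4/3}). \tag{C.5}$$

In particular, $|\mu_+-\mu_-|\le M\kappa A\le A/100$. We also have $cd_-^3=\mu_-+\zeta$ and $cd_+^3=\mu_++z'$. There are three cases.

- If $\mu_-\le A/3$, then $c|d_-|^3\le0.35A$ and $c|d_+|^3\ge0.65A$. By (C.5), $\mu$ increases.
- If $\mu_-\ge4.5A$, then $c|d_-|^3\ge4.5A$ and $c|d_+|^3\le4.01A$. By (C.5), $\mu$ decreases.
- Otherwise, $\mu_-$ is more than $A/100$ away from both ends of $[A/4,5A]$.

In every case, $\mu_+\in[A/4,5A]$. The image of the subpath is therefore a spanning path.

**Step 5: The change in the share.** On $I$, the window falls by $\zeta-z'\ge A$, so loss occurs. Let $t'$ be the infimum of the loss times in $I$. Then $v(t')\ge v^*$, $r(t')=1$, and $Y(t')\ge1$. By Lemma 3(a), $Y\ge1$ and hence $r=1$ for the rest of $I$.

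On this part of $I$, we have $1-\phi=v/(1+F)$, with $0\le F\le\kappa\omega$ by (C.4) and (C.1). Thus $1-\phi\ge v^*-\kappa\omega$ at $t'$, while its limit at the end of $I$ is at most $v^*-\omega$. The share varies by more than $\omega/2=A/(2C\bar\tau)$. ∎

### C.3. Concatenation of Cycles

Given $n_1,n_2,\dots\in\mathcal N$, apply Lemma 7 repeatedly, starting from the spanning path of §C.1. This produces nested nonempty compact intervals of the path parameter. Any point in their intersection yields the required trajectory.

Let $\mathcal K$ be the closure of the set of states that these trajectories visit at probing times. It is a compact subset of the state space, since $|z|$ and $|\mu|$ are at most $9A\le w^*/2$. It is forward invariant by continuity.

Choose $n,n+1\in\mathcal N$, and consider two sequences in these symbols that first differ at position $i$. Their trajectories begin cycle $i$ at the same time. After $n+1$ further probing intervals, one has $z\le-A$ and the other has $z>0$.

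For every $i$, there are thus $2^i$ orbits in $\mathcal K$ whose windows pairwise differ by at least $A$ at some step up to $i(n+2)$. The topological entropy on $\mathcal K$ is at least $(\log2)/(n+2)>0$. ∎
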